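\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Tr{{\rm Tr}}
\def\CE{{\cal E}}
\def\CF{{\cal F}}
\def\CR{{\cal R}}
\def\CX{{\cal X}}
\def\CZ{{\cal Z}}
\def\E{\mathbb{E}}
\def\wt{{\rm wt}}

\title{\bf Unitary Designs and $k$-Invariance\\ from a Time-Independent Spin Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random unitaries are a standard model of complex quantum dynamics, but an isolated system evolves under one local, time-independent Hamiltonian. We prove that such evolution can form a unitary design. For each fixed $k$, we group the spins of the critical Ising ring into $n$ sites of $\Theta(k\log 2k)$ qubits and conjugate by independent on-site Haar unitaries. For $\sqrt n\log n\le t\le n$, the resulting evolution is an approximate $k$-design with diamond-norm error $O_k(\sqrt n\log n/t)$, and its frame potential exceeds the Haar value by at most the square of this bound. If the number of qubits is a power of two, the error is $O_k(\log n/\sqrt n)$ at all but a vanishing fraction of late times. At these times the ensemble is also approximately $k$-invariant in the sense of Cotler, Hunter-Jones, Liu and Yoshida. Conversely, no ensemble of bounded, finite-range Hamiltonians on a ring of qubits is close to a $2$-design in diamond norm when $t\ll\sqrt n$. For fixed $k\geq2$, the optimal design time of such chains is therefore $\sqrt n$ up to a logarithm. It is attained by an integrable system, before any signal has crossed it.
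\end{abstract}

\tableofcontents

\section{Introduction}

Much of our intuition about black holes and thermalizing matter comes from replacing time evolution by a random unitary \cite{HP}. Unitary $k$-designs, the ensembles that reproduce $k$ moments of the Haar measure, make the replacement quantitative \cite{RY}. Random circuits form designs \cite{BHH}, even at logarithmic depth \cite{SHH,LL}. A circuit, however, receives fresh randomness at every step. An isolated system has a single local Hamiltonian, and conserves it.

Cotler, Hunter-Jones, Liu and Yoshida \cite{CHLY} asked whether time-independent Hamiltonians can form designs. They found that GUE Hamiltonians do so at intermediate times, at the price of having no locality at all. For local systems they introduced \emph{$k$-invariance}, the property that the first $k$ moments of $e^{-iHt}$ look the same in every basis, as a definition of the onset of random matrix dynamics. They expected chaotic systems to become approximately $k$-invariant, asked for the $2$-invariance time, and argued that it is at least the scrambling time. The notion was developed further, analytically and numerically, in \cite{CH}.

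Design constructions from local Hamiltonians have since relied on time dependence, in the form of noise, quenches or kicks \cite{Onorati,Nakata,ZZS,Nandy}. For a static chaotic chain there is numerical evidence that suitable initial states become Haar-like \cite{GHR}. The closest rigorous work is that of Cui, Schuster, Mao, Huang and Brand\~ao \cite{Cui}. They construct static one-dimensional ensembles that form $\varepsilon$-approximate $k$-designs, even against adaptive queries, using interactions on $O(\log(nk/\varepsilon))$ qubits. They also show that for interactions of fixed range the $2$-design error is at least of order $1/n$. This leaves open whether, at fixed range, the error can tend to zero at all.

We show that it can, and we find how soon. For every fixed $k$ we give a static nearest-neighbor ensemble, with local dimension and interaction strength independent of $n$, whose distance to a $k$-design tends to zero for $\sqrt n\log n\ll t\le n$. This holds both for the diamond norm and for the frame potential, and it implies approximate $k$-invariance in both. We then prove that energy conservation keeps every bounded nearest-neighbor ensemble on a ring far from a $2$-design, in diamond norm, when $t\ll\sqrt n$. Our ensemble is just the critical Ising chain written in a random local basis. We do not treat generic chaotic chains.

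The proof starts from the familiar expansion of Haar averages in permutations \cite{CS,HJ}. Criteria for local rotations to generate global randomness \cite{Kohler} bound this expansion term by term. At fixed local dimension that fails, because a finite density of sites carries the wrong permutation. We resum these defects into Pauli operators and show that they almost cancel. The main tool is a determinant inequality that captures the cost of domain walls and the dispersive decay of each defect simultaneously. We also borrow the coarse-graining used for Kac models \cite{Presutti}, standard polymer estimates \cite{KP}, and the representation of spin replicas as sums of Gaussian fermion operators \cite{FC}. Free-fermion circuits doped with interacting gates were studied in \cite{doped}.

The paper is organized as follows. Section~\ref{sec:results} reviews designs and $k$-invariance and states the results. Section~\ref{sec:moments} expands the moments of the ensemble, Section~\ref{sec:fermions} bounds each term, and Section~\ref{sec:sum} sums the bounds. Section~\ref{sec:lower} proves the lower bound. We close with a discussion in Section~\ref{sec:discussion}. The appendices contain single-particle estimates.

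\section{Designs, invariance, and local Hamiltonians}
\label{sec:results}

\subsection{Measures of randomness}

Consider a ring of $n\ge2$ sites with $b$ qubits each. Write $d=2^b$ and $L=d^n$, and let $\tau$ be the normalized trace. An ensemble of Hamiltonians defines an ensemble of unitaries $\CE_t=\{e^{-iHt}\}$ and a form factor $\CR_2(t)=\E|\Tr\, e^{-iHt}|^2$. The $k$-fold channel and the frame potential of an ensemble $\CE$ are
\[
\Phi^{(k)}_\CE(\cdot)=\E\, U^{\otimes k}(\cdot)U^{\dagger\otimes k},\qquad
\CF^{(k)}_\CE=\E\,|\Tr\, U^\dagger U'|^{2k},
\]
where $U,U'$ are independent samples. For $k\le L$ we have $\CF^{(k)}_\CE\ge\CF^{(k)}_{\rm Haar}=k!$. We will call $\CE$ an \emph{$\varepsilon$-approximate $k$-design} if both
\begin{equation}
\big\|\Phi^{(k)}_\CE-\Phi^{(k)}_{\rm Haar}\big\|_\diamond\le\varepsilon
\quad\text{and}\quad \CF^{(k)}_\CE-k!\le\varepsilon^2 .
\label{eq:design}
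\end{equation}

Let $\widetilde\CE$ be obtained by conjugating $\CE$ with a Haar unitary on the whole system. This operation fixes the Haar ensemble and does not increase diamond distances. So \eqref{eq:design} implies
\begin{equation}
\big\|\Phi^{(k)}_\CE-\Phi^{(k)}_{\widetilde\CE}\big\|_\diamond\le2\varepsilon
\quad\text{and}\quad \CF^{(k)}_\CE-\CF^{(k)}_{\widetilde\CE}\le\varepsilon^2 .
\label{eq:inv}
\end{equation}
These are the distances to $k$-invariance defined in \cite{CHLY,CH}.

\subsection{The ensemble and the results}

Number the qubits consecutively around the ring and let
\begin{equation}
H=VH_0V^\dagger,\qquad H_0=\frac14\sum_{j=1}^{bn}(Z_j+X_jX_{j+1}),\qquad V=V_1\otimes\cdots\otimes V_n,
\label{eq:model}
\end{equation}
where the $V_i\in U(d)$ are independent and Haar distributed. Then $H$ is a sum of nearest-neighbor terms of norm at most $b/2$.

\begin{theorem}\label{thm:main}
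There is an absolute constant $b_0$ such that, for all $k\ge1$ and $b\ge b_0k\log(2k)$, the following holds for the ensemble \eqref{eq:model} with some $K=K(k,b)$.

(a) If $\sqrt n\log n\le t\le n$, then $\CE_t$ satisfies \eqref{eq:design} and \eqref{eq:inv} with $\varepsilon=K\sqrt n\log n/t$.

(b) If $bn$ is a power of two, then $\CE_t$ satisfies \eqref{eq:design} and \eqref{eq:inv} with $\varepsilon=K\log n/\sqrt n$ for a set of times $t\in[0,\infty)$ of lower density at least $1-K/\sqrt n$.
\end{theorem}

The time scale in (a) cannot be improved by more than the logarithm.

\begin{theorem}\label{thm:lower}
For all $b\ge1$ and $g>0$ there is $c>0$ with the following property. Take any ensemble of Hamiltonians $H=\sum_iH_i$, where $H_i$ acts on sites $i,i+1$ and $\|H_i\|\le g$. If $n\ge1/c$, $n^{1/4}\le T\le cn$ and $|t|\le T$, then
\begin{align*}
\big\|\Phi^{(2)}_{\CE_t}-\Phi^{(2)}_{\rm Haar}\big\|_\diamond&\ge1-e^{-cn/T^2},\\
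\big\|\Phi^{(2)}_{\CE_t}-\Phi^{(2)}_{\widetilde\CE_t}\big\|_\diamond&\ge1-e^{-cn/T^2}-3\sqrt{\CR_2(t)}/L .
\end{align*}
\end{theorem}

Discarding copies gives the same bounds for every $k\ge2$, and grouping qubits covers every finite range. The form factor has to appear in the second bound, since $\CE_0=\{I\}$ is exactly invariant.

\subsection{A norm that controls both distances}

Let $|U\rangle=L^{-1/2}\sum_{r,s}U_{rs}|r\rangle_{\rm out}|s\rangle_{\rm in}$ and $\Theta_U=(L^2|U\rangle\langle U|)^{\otimes k}$, and let $\Theta_\CE$ be the ensemble average of $\Theta_U$. For operators on $k$ out legs and $k$ in legs, define
\[
\langle X,Y\rangle=\tau(X^\dagger Y),\qquad \|X\|_\star=\|\tau_{\rm out}(X^\dagger X)\|^{1/2},
\]
where $\tau_{\rm out}$ is the normalized partial trace over the out legs. This is a norm. It is multiplicative under tensor products and invariant under left multiplication by unitaries.

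Put $\Delta=\Theta_\CE-\Theta_{\rm Haar}$. Since $\langle\Theta_U,\Theta_{U'}\rangle=|\Tr\,U^\dagger U'|^{2k}$, we have $\CF^{(k)}_\CE-k!=\tau(\Delta^2)\le\|\Delta\|_\star^2$. The difference of the two channels has Choi matrix $\Delta/L^k$, so as in \cite{Nechita} its diamond norm is
\[
\max_{\varrho}L^{-k}\big\|(I\otimes\sqrt\varrho)\Delta(I\otimes\sqrt\varrho)\big\|_1\le\big\|\tau_{\rm out}|\Delta|\big\|\le\|\Delta\|_\star .
\]
Here $\varrho$ runs over states, and the last step is Kadison's inequality. For $\pi\in S_k$, let $\hat\pi$ permute both the out legs and the in legs of one site by $\pi$. The Weingarten formula \cite{CS} gives $\Theta_{\rm Haar}=\sum_\pi\hat\pi^{\otimes n}+O_k(1/L)$ in operator norm. Theorem~\ref{thm:main} therefore follows once we show
\begin{equation}
\Big\|\Theta_{\CE_t}-\sum_{\pi\in S_k}\hat\pi^{\otimes n}\Big\|_\star=O_{k,b}(\sqrt n\log n/t)
\label{eq:goal}
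\end{equation}
in case (a), and the same bound with $n$ in place of $t$ on the right in case (b).

\medskip\noindent{\bf Conventions.} In Sections~\ref{sec:moments}--\ref{sec:sum} and the appendices, $c$ and $C$ are positive absolute constants, $C_k$ is a quantity bounded by $C\,(2k)!^C$, and $K$ depends on $k$ and $b$. Their values may change. We take $b_0$ so large that $C_kb^C\le d^{c}$ in each of the finitely many places where this is needed. By enlarging $K$, we may assume that $n$ is large in terms of $k$ and $b$. Until Section~\ref{sec:late} we work in case (a).

\section{Moments as a lattice model}
\label{sec:moments}

Averaging over the $V_i$ places a permutation on each site. The Haar moment comes from the $k!$ uniform configurations. In this section we organize all the others.

\subsection{The on-site twirl}

Let $u=e^{-iH_0t}$. Then $\Theta_{\CE_t}=\Pi^{\otimes n}(\Theta_u)$, where $\Pi$ averages over conjugation by $V_i^{\otimes k}\otimes\bar V_i^{\otimes k}$. By Schur--Weyl duality, $\Pi$ is the orthogonal projector onto the span of the \emph{diagrams} $\sigma$. These are the $(2k)!$ permutations of the legs, partially transposed on the in legs. They include the $\hat\pi$.

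Every diagram has $\|\sigma\|_\star=1$. Indeed, up to separate permutations of in and out legs on either side, it is a product of identities and of operators $\Omega=\sum_{r,s}|rr\rangle\langle ss|$ on one out and one in leg, and $\tau_{\rm out}(\Omega^2)=I$. The Gram matrix of the diagrams has unit diagonal, and its other entries are at most $1/d$. Inverting it gives
\begin{equation}
\Pi=\sum_{\pi\in S_k}|\hat\pi\rangle\langle\hat\pi|+\sum_{\sigma,\sigma'}\omega(\sigma,\sigma')|\sigma\rangle\langle\sigma'|,
\qquad|\omega(\sigma,\sigma')|\le2,\quad|\omega(\sigma,\hat\pi)|\le C_k/d .
\label{eq:letters}
\end{equation}
We call each summand a \emph{letter}, and we call $|\hat\pi\rangle\langle\hat\pi|$ the letter $\pi$.

We need a second expansion. As $P$ runs over Pauli operators on the $2k$ legs of a site, the $\hat\pi P$ form an orthonormal basis. Hence
\begin{equation}
\Pi-|\hat\pi\rangle\langle\hat\pi|=\sum_{P\ne I}|\hat\pi\,\Pi(P)\rangle\langle\hat\pi P| .
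\label{eq:pauli}
\end{equation}
The operators $\Pi(P)$ have three properties.
\begin{itemize}
\item[(P1)] $\|\Pi(P)\|_\star\le C_k/d$ for $P\ne I$. Indeed, $\langle I,P\rangle=0$, and any other diagram closes into at most $2k-1$ loops, so $|\langle\sigma,P\rangle|\le1/d$.
\item[(P2)] $\Pi(P)=0$ if $P$ is nontrivial on exactly one leg.
\item[(P3)] $\tau_{\rm out}(\Pi(P)^\dagger\Pi(P'))=0$ if exactly one of $P,P'$ is trivial on all out legs.
\end{itemize}
The last two hold because conjugation preserves tracelessness on each leg.

\subsection{Coarse-graining}

Put
\[
w=\lceil t/b\rceil,\qquad\delta=b^{-19}.
\]
Divide the ring into intervals, called \emph{cells}, of between $w$ and $2w$ sites. Write $Q^+$ for the union of a cell $Q$ and its two neighbors.

Expand $\Pi^{\otimes n}$ in letters. A cell has \emph{type} $\pi$ if all but at most $\delta|Q|$ of its sites carry the letter $\pi$. Otherwise it is \emph{untyped}. A cell is \emph{deep} if it and both its neighbors have one common type.

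Fix the type, or lack of type, of every cell. In a deep cell of type $\pi$, the letters other than $\pi$ at a given site sum to $\Pi-|\hat\pi\rangle\langle\hat\pi|$, and we expand this by \eqref{eq:pauli}. In this way $\Theta_{\CE_t}$ becomes a finite sum of \emph{terms}. A term is specified by the types, the letters in the cells that are not deep, and Pauli operators $P_i\ne I$ on a set $A$ of sites. The set $A$ lies in the deep cells and has density at most $\delta$ in each. The $\star$-norm of a term is
\begin{equation}
|f|\ \prod|\omega|\ \prod_{i\in A}\|\Pi(P_i)\|_\star ,
\label{eq:term}
\end{equation}
where the \emph{amplitude} $f$ is the overlap of $\Theta_u$ with the product of all the bras. By (P2), we may assume that each $P_i$ is nontrivial on at least two legs.

The terms in which all cells are deep and $A=\emptyset$ add up to $\sum_\pi\hat\pi^{\otimes n}$. We must bound the sum of the others.

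\section{Amplitudes and free fermions}
\label{sec:fermions}

The amplitude is $L^{-k}$ times a contraction of $k$ copies of $u$ and $k$ copies of $u^\dagger$. We label the copies by $\alpha,\beta\in\{1,\dots,2k\}$ and refer to $u$ and $u^\dagger$ as the two \emph{kinds} of copy. At each site the bra joins every row index to a column index, so it defines a permutation of the copies. The $\hat\pi$ correspond exactly to the \emph{pairings}, the involutions that match each copy with one of the other kind.

A bra $\langle\hat\pi P|$ also inserts a Pauli operator on each contracted line. Let $P_\beta$ be the Pauli string inserted at the column index of copy $\beta$. It sits on an in leg if that copy is $u$, and on an out leg if it is $u^\dagger$. Thus
\begin{equation}
|f|=L^{-k}\big|\Tr\big[(u^{\otimes k}\otimes u^{\dagger\otimes k})\,(\textstyle\bigotimes_\beta P_\beta)\,W\big]\big|,
\label{eq:amp}
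\end{equation}
where $W$ applies these permutations site by site.

\subsection{Reduction to a determinant}

Choose two adjacent sites outside $A$ and call the bond between them the \emph{seam}. Start the Jordan--Wigner order there, with $\gamma_{2j-1}=Z_1\cdots Z_{j-1}X_j$ and $\gamma_{2j}=Z_1\cdots Z_{j-1}Y_j$. There are $N=2bn$ Majorana \emph{positions} $x$. Each site has $2b$ of them, and each cell has between $2t$ and $8t$.

A unitary $U$ is Gaussian, with orthogonal matrix $G$, if $U\gamma_yU^\dagger=\sum_xG_{xy}\gamma_x$. Bringing $G$ to normal form shows that $|\Tr\,U|^2=\det(1+G)$.

On the eigenspace where the parity $\CZ=\prod_jZ_j$ equals $-\theta$, we have $H_0=-\frac i4\sum_x\gamma_x\gamma_{x+1}$ with $\gamma_{N+1}=\theta\gamma_1$. So $u=\sum_{\theta=\pm1}\frac12(1-\theta\CZ)u_\theta$, where $u_\theta$ is Gaussian with matrix $O_\theta(x-y)$ and
\[
O_\theta(\nu)=\frac1N\sum_{e^{ipN}=\theta}e^{ip\nu-it\sin p}=\sum_{m\in\mathbb Z}\theta^mJ_{\nu+mN}(t).
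\]
Here $J_\nu$ is the Bessel function. For $q\in(\pi/N)\mathbb Z$ with $|q|\le\pi$, and for either $\theta$, define
\[
j(q)=\frac1N\sum_{e^{ipN}=\theta}e^{-it(\sin p-\sin(p-q))},\qquad\kappa(\nu)=\sum_mJ_{\nu+mN}(t)^2 .
\]
The shift $p\to p+\pi$ shows that $j(q)$ is real. Appendix~\ref{app:bessel} proves the following estimates.

\begin{lemma}\label{lem:bessel}
(i) $1+j(q)\ge\frac12$ and $1-j(q)\ge c\min(1,t^2q^2)$.

(ii) $\sum_{|\nu|\ge2t}|J_\nu(t)|\le e^{-2t/3}$ and $|O_\theta(0)|\le Ct^{-1/2}$.

(iii) On $\mathbb Z_N$ we have $\sum\kappa=1$ and $\sum\kappa^2\le C\log t/t$. Also $\kappa(\nu)\le C/t$ for $|\nu|\le t/2$, and the sum of $\kappa$ over any $m$ points is at most $C\sqrt{m/t}$.
\end{lemma}

A \emph{run} is a maximal interval of sites, not crossing the seam, on which the permutation of the copies is constant. Let $R$ be the number of runs.

\begin{lemma}\label{lem:gauss}
For each term there is an orthogonal matrix $G$ of the form
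\begin{equation}
G_{(\beta,x),(\alpha,y)}=O^\beta(x,y)\,a_{\beta\alpha}(y)
\label{eq:G}
\end{equation}
such that $|f|\le4^{k(R+1)}\det(1+M)^{1/4}$, where $M=(G+G^T)/2$.

Here $O^\beta$ is $O_{\theta_\beta}$ for a copy of $u$ and $O_{\theta_\beta}^T$ for a copy of $u^\dagger$, with some signs $\theta_\beta$. The matrix $a(y)$ is the permutation matrix at the site of $y$, with signs. Along a run, the sign in row $\beta$ is a constant times the sign in $P_\beta\gamma_yP_\beta=\pm\gamma_y$.
\end{lemma}

\begin{proof}
Order the qubits one copy after another. The permutation on a run is a product of fewer than $2k$ swaps of two blocks, a block being one copy of one run. Let $\CZ_1,\CZ_2$ be the parities of the two blocks and $\CZ_3$ the parity of all qubits between them. The swap equals the Gaussian unitary that exchanges the Majoranas of the blocks, times the reordering sign
\[
(-1)^{n_1n_2+n_1n_3+n_2n_3}=\tfrac12(\CZ_1+\CZ_2+\CZ_3-\CZ_1\CZ_2\CZ_3),\qquad\CZ_l=(-1)^{n_l}.
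\]
Parities and Pauli strings are Gaussian with diagonal sign matrices, and the signs of these parities are constant on blocks.

Expand all swaps and all copies of $u$ and $u^\dagger$. The operator in \eqref{eq:amp} becomes a combination of Gaussian unitaries of the form \eqref{eq:G}, whose coefficients have absolute sum at most $4^{kR}4^k$. Keep the one with the largest absolute trace. Since $(1+G)^T(1+G)=2(1+M)$ and $2^{2kN}=L^{4k}$, its trace has modulus $L^k\det(1+M)^{1/4}$.
\end{proof}

We fix one such $G$ for each term. Extend the basis vectors to all integers by $e_{\alpha,x+N}=\theta_\alpha e_{\alpha,x}$, and set $a_{\beta\alpha}(x+N)=\theta_\alpha\theta_\beta a_{\beta\alpha}(x)$. Then \eqref{eq:G} holds for all $x,y$, and we may regard each $Q^+$ as an interval of integers.

\subsection{A determinant inequality}

The next lemma extracts two kinds of smallness from a single determinant, without giving up a power of either.

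\begin{lemma}\label{lem:det}
Let $G$ be real orthogonal and $M=(G+G^T)/2$. Let $F$ be a set of indices whose principal submatrix satisfies $\|M_{FF}\|\le\frac12$. Then
\[
\det(1+M)\le\exp\big(\Tr\,M-\tfrac14\Tr\,M^2\big)\prod_{z\in F}5\big(1-(G^2)_{zz}\big).
\]
\end{lemma}

\begin{proof}
The vectors $v_z=(1-G)e_z/\sqrt2$, $z\in F$, have Gram matrix $1-M_{FF}\ge\frac12$. Since $G$ commutes with $M$,
\[
v_z^T(1+M)v_z=(1-M^2)_{zz}=\tfrac12\big(1-(G^2)_{zz}\big).
\]
By Hadamard's inequality, the compression of $1+M\ge0$ to their span has determinant at most $\prod_z(1-(G^2)_{zz})$.

Let $M'$ be the compression of $M$ to the orthogonal complement. As $\|M\|\le1$, we have $\Tr\,M'\le\Tr\,M+|F|$ and $\Tr\,M'^2\ge\Tr\,M^2-2|F|$. The inequality $1+s\le e^{s-s^2/4}$ on $[-1,1]$ gives
\[
\det(1+M')\le\exp\big(\Tr\,M-\tfrac14\Tr\,M^2+\tfrac32|F|\big).
\]
Fischer's inequality bounds $\det(1+M)$ by the product of the two determinants, and $e^{3/2}<5$.
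\end{proof}

\subsection{The cost of inhomogeneity}

A \emph{ground pattern} is an antisymmetric signed permutation matrix $a^0$ whose permutation is a pairing. For a cell $Q$, let
\[
m(Q)=\min_{a^0}\#\{\text{positions }x\text{ in }Q^+:\ a(x)\ne a^0\},
\]
and let $\pi_Q$ be the pairing of a minimizer.

\begin{lemma}\label{lem:energy}
There is an absolute $c_0>0$ such that $\Tr\,M-\frac14\Tr\,M^2\le-c_0\sum_Qm(Q)$.
\end{lemma}

\begin{proof}
The $(\beta,\alpha)$ block of $2M$ is $O^\beta a_{\beta\alpha}+a_{\alpha\beta}(O^\alpha)^T$, where the entries of $a$ act by multiplication. Define $\tilde a_{\beta\alpha}(x)$ to be $a_{\beta\alpha}(x)$ if the copies are of different kinds, and $(-1)^xa_{\beta\alpha}(x)$ if they are of the same kind. Conjugation by $(-1)^x$ transposes $O_\theta$. So the block has the same Frobenius norm as $O^\beta\tilde a_{\beta\alpha}+\tilde a_{\alpha\beta}O'$, where $O'$ has boundary condition $\theta_\alpha$ and the same Fourier multiplier $e^{\mp it\sin p}$ as $O^\beta$.

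Let $v(q)$ and $v'(q)$ be the Fourier coefficients of $\tilde a_{\beta\alpha}$ and $\tilde a_{\alpha\beta}$. The matrix element between momenta $p$ and $p-q$ is $e^{\mp it\sin p}v(q)+v'(q)e^{\mp it\sin(p-q)}$. The squared Frobenius norm is therefore
\begin{equation}
N\sum_q\Big[\frac{1+j(q)}2|v(q)+v'(q)|^2+\frac{1-j(q)}2|v(q)-v'(q)|^2\Big].
\label{eq:fourier}
\end{equation}
For $|\nu|\le24t$ we have $|e^{iq\nu}-1|^2\le C\min(1,t^2q^2)$. Lemma~\ref{lem:bessel}(i) and Parseval's identity now give, with Frobenius norms,
\[
\Tr\,M^2\ge c\sum_Q\Big[\sum_{x\in Q^+}\|\tilde a(x)+\tilde a(x)^T\|^2+\frac1t\sum_{x,x'\in Q^+}\|\tilde a(x)-\tilde a(x')\|^2\Big].
\]

Let $a^*$ be the most frequent value of $\tilde a$ on $Q^+$. The second sum in the bracket is at least the number of positions where $\tilde a\ne a^*$. There are three cases.
\begin{itemize}
\item If $a^*$ is a ground pattern, this number is at least $m(Q)$.
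\item If $a^*$ is not antisymmetric, the first sum counts all the remaining positions.
\item Suppose $a^*$ has a nonzero entry between copies of the same kind. Any site where $a^*$ occurs lies outside $A$, so $a$ is constant on it and this entry of $\tilde a$ alternates. Hence $\tilde a\ne a^*$ on at least half of $Q^+$.
\end{itemize}
In every case the bracket is at least $m(Q)/2$.

Finally, $\Tr\,M=\sum_{\alpha,x}O_{\theta_\alpha}(0)a_{\alpha\alpha}(x)$. Ground patterns have zero diagonal, so this is at most $Ckt^{-1/2}\sum_Qm(Q)$, which is negligible for large $n$.
\end{proof}

\subsection{The cost of dilute defects}

Call a cell \emph{calm} if it is deep and $m(Q)\le b^{-17}t$. Call it \emph{exceptional} otherwise. A calm cell has a unique minimizing pattern $a^0$, whose pairing is the type of the cell. Adjacent calm cells have the same $a^0$, because their neighborhoods overlap in two cells.

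Let $y$ be a position in a calm cell $Q$, and let $\beta$ be the partner of $\alpha$. The index $z=(\alpha,y)$ is \emph{flipped}, on leg $\beta$, if $a_{\beta\alpha}(y)=-a^0_{\beta\alpha}$. In that case put
\begin{equation}
\lambda_z=e^{-t/2}+10\sum_{x\in Q^+:\ a_{\alpha\beta}(x)\ne a^0_{\alpha\beta}}\kappa(x-y).
\label{eq:lambda}
\end{equation}
The sum involves the partner leg $\alpha$, so a flipped in leg sees defects on an out leg, and conversely. By Lemma~\ref{lem:bessel}(iii), $\lambda_z\le Cb^{-17/2}\le b^{-8}$.

\begin{lemma}\label{lem:amp}
Every term satisfies $\displaystyle|f|\le4^{k(R+1)}\,e^{-c_0\sum_Qm(Q)/4}\prod_{z\ {\rm flipped}}\lambda_z^{1/4}$.
\end{lemma}

\begin{proof}
Let $F$ be the set of flipped indices, and take $(\alpha,y),(\beta,x)\in F$. Suppose first that they lie in the same or adjacent cells. Their entry of $M$ vanishes unless $\alpha$ and $\beta$ are partners. If they are, then $a_{\beta\alpha}(y)+a_{\alpha\beta}(x)=0$. Moreover $O^\beta(x,y)$ and $O^\alpha(y,x)$ agree up to Bessel functions of order at least $N/2$. If instead the cells are further apart, the entry involves only Bessel functions of order at least $2t$. By Lemma~\ref{lem:bessel}(ii), the absolute row sums of $M_{FF}$ are less than $\frac12$.

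For $z=(\alpha,y)\in F$ with partner $\beta$, we have $a_{\beta\alpha}(y)=a^0_{\alpha\beta}$. Hence
\[
(G^2)_{zz}=\sum_{x\ {\rm mod}\ N}O^\alpha(y,x)O^\beta(x,y)\,a_{\alpha\beta}(x)a^0_{\alpha\beta}
=\sum_{x\in Q^+}J_{x-y}(t)^2\,a_{\alpha\beta}(x)a^0_{\alpha\beta}+O(e^{-2t/3}).
\]
Since $\sum_\nu J_\nu^2=1$, this gives $5(1-(G^2)_{zz})\le\lambda_z$. Now combine Lemmas~\ref{lem:gauss}--\ref{lem:energy}.
\end{proof}

Let $D$ be the set of sites in calm cells that lie in $A$ or contain a flipped index. A \emph{cluster} is a maximal interval of $D$. Clusters have fewer than $w$ sites, since for calm $Q$ the set $D\cap Q^+$ has at most $(6\delta+b^{-16})w$ sites. A site is \emph{far} if its cell and the two cells on each side are calm. Finally, let $B\subset A\cap D$ be the set of sites where $P_i$ is nontrivial on some out leg.

\begin{lemma}\label{lem:cluster}
(i) A cluster whose last site is far contains at least four flipped indices.

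(ii) If all cells are calm, a cluster with a flipped index on an out leg meets $B$.
\end{lemma}

\begin{proof}
(i) On a site outside $A$ the matrix $a$ is constant. So if the cluster $\Gamma$ contains such a site, it has at least $2b$ flipped indices. Otherwise $\Gamma\subset A$, and $\Gamma$ does not touch the seam. At least two of the strings $P_\beta$ are nontrivial on $\Gamma$. For each of them, the sign in row $\beta$ takes its ground value on both sites adjacent to $\Gamma$. The restriction of $P_\beta$ to $\Gamma$ thus has even fermion parity. It is then a product of a positive even number of Majoranas of $\Gamma$, and these are flipped.

(ii) The sign on that leg changes at least twice between the two sites adjacent to the cluster. One of the changes, from $x$ to $x+1$ say, is not at the seam. Then $P_\beta$ anticommutes with $\gamma_x\gamma_{x+1}$, which is proportional to $Z_j$ or $X_jX_{j+1}$. So $P_\beta$ is nontrivial at the site of $x$ or of $x+1$. That site is in $A$, and hence in the cluster.
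\end{proof}

Part (i) is where it matters that the $V_i$ act on spins. A lone fermion carries a Jordan--Wigner string, so every defect must contain several fermions, and these rarely arrive at the same place.

\section{From amplitudes to designs}
\label{sec:sum}

Insert Lemma~\ref{lem:amp} into \eqref{eq:term}. Apart from an overall $16^k$, we will bound the result by a product of one factor per exceptional cell and one factor for the calm cells. The set $\CX$ of exceptional cells, the $\pi_Q$, and the set $D$ are determined by the term. We obtain an upper bound by summing over them freely.

\subsection{Exceptional cells}

We claim that, for fixed $\CX\ne\emptyset$, the sum over the types and over the contents of the exceptional cells is at most
\begin{equation}
e^{-\delta w|\CX|/4}.
\label{eq:exc}
\end{equation}

\medskip\noindent{\bf Deep cells that are not calm.} There are at most $(ed^{4k}/\delta)^{2\delta w}\le\exp(Cb^{-17}w)$ choices of Pauli operators, each with $\|\Pi(P_i)\|_\star\le1$. The cell supplies the factor $e^{-c_0m(Q)/4}\le\exp(-cb^{-16}w)$. Its total is at most $e^{-\delta w}$.

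\medskip\noindent{\bf Cells that are not deep.} Apart from the seam, every boundary between runs touches such a cell. Suppose $h$ sites of $Q$ have a bra other than $\hat\pi_Q$. Then at most $2h+2$ boundaries touch $Q$, and we assign it their cost $16^{k(h+1)}$. Also $m(Q)\ge2bh$. Split $e^{-c_0m(Q)/4}$ into two equal factors and use the first. Each site whose letter is not $\pi_Q$ then has weight at most $2\cdot16^ke^{-c_0b/4}$ if its bra is not $\hat\pi_Q$, and at most $C_k/d$ by \eqref{eq:letters} if it is. Summed over letters, this is at most $d^{-c}$.

Even if we insert an extra factor $e$ for each such site, the sum over $\pi_Q$ and over the letters of $Q$ is at most
\[
16^kk!\,(1+ed^{-c})^{2w}\le e^{\delta w/20}.
\]
An untyped cell has more than $\delta w$ such sites, so it gains a further $e^{-\delta w}$. A typed cell next to a cell of another type has $m(Q)\ge bw$, so it gains $e^{-\delta w}$ from the second factor. Every other cell that is not deep is adjacent to an untyped cell.

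\medskip
At least a third of the exceptional cells thus gain $e^{-\delta w}$. A calm cell has the type of its neighbors, so there are at most $(k!+1)^{|\CX|}\le e^{\delta w|\CX|/30}$ assignments of types. This proves \eqref{eq:exc}.

\subsection{A gas of polymers}

Define a kernel on sites by
\[
\rho(i-j)=\sum_{i'}2^{-|i-i'|}\sum_{y\in i',\,x\in j}\kappa(x-y),
\]
with distances taken on the ring. By construction and by Lemma~\ref{lem:bessel}(iii),
\begin{equation}
\sum_i\rho(i)\le12b,\qquad\rho(i\pm1)\le2\rho(i),\qquad\rho(0)+\sum_i\rho(i)^2\le K\frac{\log t}t .
\label{eq:rho}
\end{equation}
Put $r(i)=e^{-t/2}$ if $i$ is far, and $r(i)=1$ otherwise.

Let $\Gamma$ be a cluster whose last site $i_\Gamma$ is far, and select four of its flipped indices. The product of their factors $\lambda_z^{1/4}$ is at most the largest of the $\lambda_z$. All positions in \eqref{eq:lambda} now lie in calm cells, so this is at most
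\[
10\cdot2^{|\Gamma|}\Big(r(i_\Gamma)+\sum_{j\in D}\rho(i_\Gamma-j)\Big).
\]
Bound every other $\lambda_z^{1/4}$ by $b^{-2}$. At a cost $b^8$ per cluster, we may keep a factor $b^{-2}$ for the selected indices too.

We next sum over Pauli operators. A site of $D\setminus A$ has at least $2b$ flipped indices and receives $b^{-4b}$. A Pauli operator on one leg of a site is determined by the subset of the site's $2b$ Majoranas with which it anticommutes. The flipped positions on that leg form this subset or its complement. By (P1), the sum over $P_i$ at a site of $A$ is then at most
\[
\frac{C_k}d\big(2(1+b^{-2})^{2b}\big)^{2k}\le\frac{C_k}d .
\]
For given $D$ and $B$, the calm cells therefore contribute at most
\begin{equation}
d^{-|D|/2}\prod_\Gamma\Big(r(i_\Gamma)+\sum_{j\in D}\rho(i_\Gamma-j)\Big).
\label{eq:calm}
\end{equation}
Clusters whose last site is not far are included, since their factor is at least one.

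When all cells are calm, Lemma~\ref{lem:cluster}(ii) gives a restriction. If $\Gamma$ misses $B$, its flipped indices are on in legs, and their $\lambda_z$ involve flipped out legs. For such $\Gamma$, the sum over $j$ may be restricted to clusters that meet $B$.

Expand \eqref{eq:calm} as a sum over directed graphs on $D$, with the sites of $B$ \emph{marked}. A site $i$ that is not last in its cluster makes a \emph{step} to $i+1$, of weight $1$. A last site $i$ either is a \emph{root}, of weight $r(i)$, or makes a \emph{jump} to some $j$, of weight $\rho(i-j)$. Each connected component is a rooted tree or has exactly one cycle. Clusters are short, so every cycle contains a jump.

Accordingly, define a \emph{polymer} $\xi$ to be any connected graph on a set of sites, some of them marked, in which each site is a root or makes one step or jump, and any cycle contains a jump. Its weight $\wt(\xi)$ is $d^{-|\xi|/2}$ times the product of its root and edge weights.

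\begin{lemma}\label{lem:polymer}
Let $\zeta=2e^2d^{-1/2}$. The sum of $\wt(\xi)e^{2|\xi|}$ is at most $2\zeta\sum_ir(i)$ over the trees, and at most $Kn\log t/t$ over the polymers with a cycle.
\end{lemma}

\begin{proof}
After summing over marks, each site has weight $\zeta$. The edges entering a site have total weight at most $13b$. So the weight $T_h$ of the trees of depth at most $h$ that flow into a given site obeys $T_0=\zeta$ and $T_{h+1}\le\zeta e^{13bT_h}$. By induction $T_h\le2\zeta$, which proves the first claim.

Now fix a starting site and a sequence of $l$ steps and jumps, and sum over the closed paths that follow it. With one jump the sum is at most $2^l\rho(0)$. With more jumps it is a value of a convolution power of $\rho$, and is at most $(12b)^l\sum_i\rho(i)^2$. There are at most $2^l$ sequences, and the trees attached to the cycle contribute $(2\zeta)^l$. The sum over $l$ converges since $48b\zeta\le\frac12$, and \eqref{eq:rho} finishes the proof.
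\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

\noindent{\bf Terms with an exceptional cell.} For fixed $\CX$, the sum of \eqref{eq:calm} over $D$ and $B$ is at most $\exp(\sum_\xi\wt(\xi))$. At most $10w|\CX|$ sites are not far, and $20\zeta\le\delta/20$. By \eqref{eq:exc} and Lemma~\ref{lem:polymer}, these terms have total norm at most
\[
16^ke^{Kn\log t/t}\sum_{\CX\ne\emptyset}e^{-\delta w|\CX|/5}\le16^k\cdot2n\,e^{Kn\log t/t-\delta w/5}.
\]
In our range of times, $n\log t/t\le t/\log n$, while $w\ge t/b$. So the total is at most $e^{-\delta w/6}$, which is negligible.

\medskip\noindent{\bf Terms with all cells calm.} Here the triangle inequality is not enough, since the total weight of the polymers can be large. Fix the common type $\pi$. Let $E_B$ be the sum of the terms with $A\ne\emptyset$ and a given set $B$. By (P3), $\tau_{\rm out}(E_B^\dagger E_{B'})=0$ for $B\ne B'$. Hence
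\[
\Big\|\sum_BE_B\Big\|_\star^2\le\sum_B\|E_B\|_\star^2\le16^{2k}\sum_BW(B)^2 .
\]
Here $W(B)$ is the total weight of the nonempty families of disjoint polymers whose marked set is $B$. By the restriction noted after \eqref{eq:calm}, we may require that every polymer with a cycle has a marked site.

The sum $\sum_BW(B)^2$ runs over a red family and a blue family with the same marked set. So each polymer with a cycle overlaps a polymer of the other color. Split the two families into groups that are connected through overlaps. A group is either a single tree or has at least two members.

The weights are now translation invariant, so Lemma~\ref{lem:polymer} gives
\[
\mu:=\sum_{\xi\ni i}\wt(\xi)e^{|\xi|}=\frac1n\sum_\xi|\xi|\,\wt(\xi)e^{|\xi|}\le K\frac{\log t}t\le\frac12 .
\]
The overlap trees of colored polymers that hang from a given $\xi$ have total weight at most $e^{|\xi|}$. This follows by induction on their depth, because $e^{2\mu|\xi|}\le e^{|\xi|}$. A group with at least two members consists of two polymers sharing a site, together with such trees. These groups have total weight at most $n(2\mu)^2$. Therefore
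\[
\sum_BW(B)^2\le\exp\big(4n\mu^2+4\zeta ne^{-t/2}\big)-1\le K\frac{n\log^2n}{t^2},
\]
where we used that the exponent is bounded for $t\ge\sqrt n\log n$. Summing over $\pi$ proves \eqref{eq:goal}. \hfill$\square$

\subsection{Late times}
\label{sec:late}

After a typical long time the propagator is spread evenly over the ring. Appendix~\ref{app:late} proves the following.

\begin{lemma}\label{lem:late}
Let $N$ be a large power of two. For a set of times of lower density at least $1-C/\sqrt N$, and for both $\theta$,
\[
\max_{q\ne0}|j(q)|\le\frac12,\qquad\max_\nu O_\theta(\nu)^2\le\frac{C\log N}N,\qquad\sum_{\nu=1}^NO_\theta(\nu)^4\le\frac CN .
\]
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{thm:main}(b).} Fix such a time. We repeat the argument with a single cell. Thus $w=n$, the set $Q=Q^+$ consists of the positions $1,\dots,N$, and the cell is deep if it has a type. Wherever $t$ appeared as a length or in a bound, we replace it by $bn$. We take $\kappa=O_+^2+O_-^2$, and we require ground patterns to pair copies with equal $\theta$. Estimates on the propagator were used in three places.

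In Lemma~\ref{lem:energy}, formula \eqref{eq:fourier} is exact and still controls $\sum_x\|\tilde a+\tilde a^T\|^2$. Since $|j(q)|\le\frac12$ for $q\ne0$, it controls the squared distance of each periodic entry of $\tilde a$ from its mean, and of each antiperiodic entry from zero. In particular it controls $N^{-1}\sum_{x,x'}\|\tilde a(x)-\tilde a(x')\|^2$. The three cases are as before. In the one new case, $a^*$ has a nonzero entry with $\theta_\alpha\ne\theta_\beta$. That entry is antiperiodic, so the positions where $\tilde a=a^*$ are counted as well. The trace of $M$ is negligible because $O_\theta(0)\to0$.

In Lemma~\ref{lem:amp}, partners now have equal $\theta$. So $M_{FF}=0$, and the formula for $(G^2)_{zz}$ is exact with $O_\theta^2$ in place of $J^2$. By Cauchy--Schwarz, the sum of $\kappa$ over $m$ points is at most $C\sqrt{m/N}$. Hence $\lambda_z\le b^{-8}$ as before.

Lastly, \eqref{eq:rho} follows from $\sum\kappa=2$ and Lemma~\ref{lem:late}. The summation is unchanged. The exceptional terms total at most $e^{-\delta n/6}$, and $\mu\le K\log n/n$. This gives the bound $K\log n/\sqrt n$. \hfill$\square$

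\section{Energy conservation and the design time}
\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. As in \cite{Cui}, we evolve two copies of a random product state and compare local Pauli operators between the copies. The new ingredient is that \emph{every} window of length about $T$ holds an almost conserved operator. This gives about $n/T$ independent tests, each of strength $1/T$. In this section constants depend on $b$ and $g$, and $\|X\|_2^2=\tau(X^\dagger X)$.

\subsection{An almost conserved operator}

Remove the constant term of $H$ and assign each single-site term to one bond. The $H_i$ are then traceless and orthogonal, and $g_i=\|H_i\|_2\le C$. A \emph{window} is a set of $\ell=\lceil\Lambda T\rceil$ consecutive bonds, where $\Lambda$ is a large constant. Let $h_1,\dots,h_r$, with $r\le d^4\ell$, be the nonidentity Pauli operators supported on a bond of the window.

\begin{lemma}\label{lem:slow}
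Some real combination $X$ of the $h_a$ has $\|X\|_2=1$ and $\|[H,X]\|_2\le1/(2T)$.
\end{lemma}

\begin{proof}
For $H_f=\sum_if_iH_i$ we have $[H,H_f]=\sum_i(f_{i+1}-f_i)[H_i,H_{i+1}]$. Commutators with disjoint supports are orthogonal, so
\[
\|[H,H_f]\|_2^2\le C\sum_i(f_{i+1}-f_i)^2g_i^2g_{i+1}^2,\qquad\|H_f\|_2^2=\sum_if_i^2g_i^2 .
\]
Let $I_0$ be the window. Obtain $I_{s+1}$ from $I_s$ by deleting $\ell_s=\lceil\Lambda^{1/2}2^{-s/3}T\rceil$ bonds at each end, and put $m_s=\sum_{i\in I_s}g_i^2$. After $s_0=\lceil4\log_2T\rceil$ steps, at least half of the window remains.

Suppose $m_{s+1}\le m_s/2$ for all $s<s_0$. Then $m_{s_0}\le C\Lambda T^{-3}$, and a single-site Pauli operator in the middle of $I_{s_0}$ works.

Otherwise take the first $s$ with $m_{s+1}>m_s/2$, so that $m_s\le C\Lambda2^{-s}T$. Let $f=1$ on $I_{s+1}$, and let $f=0$ on the two outermost bonds of $I_s$ and beyond. On each side, $f$ must change across $\ell_s$ adjacent pairs of bonds. At least half of these pairs have $g_i^2+g_{i+1}^2\le4m_s/\ell_s$. Let $f$ change in equal steps across those pairs only. Then
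\[
\frac{\|[H,H_f]\|_2^2}{\|H_f\|_2^2}\le\frac{Cm_s^2/\ell_s^3}{m_s/2}\le\frac C{\Lambda^{1/2}T^2},
\]
which suffices for large $\Lambda$.
\end{proof}

It follows that $\tau(X(t)X)\ge\frac12$ for $|t|\le T$. By Cauchy--Schwarz, $\sum_{a,a'}\tau(h_a(t)h_{a'})^2\ge\frac14$.

Let $\phi$ be a product of independent Haar states on the sites. For Hermitian $O$ we have $\E_\phi\langle\phi|O|\phi\rangle^2=\sum_P\tau(OP)^2(d+1)^{-|P|}$, where $|P|$ counts the sites in the support of the Pauli string $P$. So the observable $Y=\sum_ah_a\otimes h_a$, measured on $(e^{-iHt}\phi)^{\otimes2}$, satisfies
\begin{equation}
\E\,Y\ge c_1:=\frac1{4(d+1)^2}\qquad\text{for every }H.
\label{eq:Y}
\end{equation}
Also $\|Y\|\le r$. In the maximally mixed state, $Y$ has mean $0$ and variance $r$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Place $n'=\lfloor n/2\ell\rfloor$ windows on the ring, separated by at least $\ell$ bonds, and measure $Y$ in each. Delete from $H$ the middle bond of each gap. The Lieb--Robinson bound \cite{LR} states that
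\[
\|[O(t),O']\|\le C|{\rm supp}\,O'|\,\|O\|\|O'\|\,e^{C|t|-{\rm dist}(O,O')}.
\]
By Duhamel's formula, the deletion changes the state on the windows by at most $Cn^3e^{-T}$ in trace norm, provided $\Lambda$ is large.

Let $p$ be the distribution of the outcomes after the deletion. Given $H$, the outcomes are independent and each obeys \eqref{eq:Y}. Let $p_0$ be their distribution in the maximally mixed state. Put $s=c_1/4r$ and $S=\prod(1-sY)$, the product being over windows. Using $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le\frac12$, we get
\[
\E_pS\le e^{-sc_1n'},\qquad\E_{p_0}S^{-1}\le(1+2s^2r)^{n'}\le e^{sc_1n'/2}.
\]
By Cauchy--Schwarz, $\sum\min(p,p_0)\le\sum\sqrt{pp_0}\le e^{-sc_1n'/4}\le e^{-cn/T^2}$. Thus
\[
\|p-p_0\|_1\ge2\big(1-e^{-cn/T^2}\big).
\]
The Haar output is $(I+{\rm SWAP})/(L(L+1))$. The windows miss a third of the sites, so on them it is within $2d^{-n/3}$ of maximally mixed. Both errors are much smaller than $1-e^{-cn/T^2}$, and the first bound follows.

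For the second bound, let $U$ be drawn from $\widetilde\CE_t$ or from the Haar measure, and write $U\phi=a\phi+\sqrt{1-|a|^2}\,\phi^\perp$. In both cases $\phi^\perp$ is uniform in the orthogonal complement of $\phi$. Replacing $U\phi$ by $\phi^\perp$ changes the two-copy state by at most $3|a|$ in trace norm. The mean of $|a|^2$ is $(\CR_2+L)/(L(L+1))$ in the first case and $1/L$ in the second. The two averaged outputs thus differ by at most $3\sqrt{\CR_2}/L+6/\sqrt L$, and the last term is again negligible. \hfill$\square$

\section{Discussion}
\label{sec:discussion}

Strict locality and energy conservation do not prevent time evolution from forming a unitary design with vanishing error. They do delay it. For fixed $k\ge2$ and small fixed diamond-norm error, one-dimensional circuits need only depth $O(\log n)$ \cite{SHH}, whereas the best static chains of bounded range and strength need time $\sqrt n$, up to a logarithm.

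The results also clarify what approximate $k$-invariance measures. For $\sqrt n\log n\ll t\ll n$, both distances in \eqref{eq:inv} tend to zero, while out-of-time-order correlators of Pauli operators on opposite sides of the ring remain $1-o(1)$ by the Lieb--Robinson bound. So in either distance the $2$-invariance time can precede the scrambling time, as the design time does for circuits \cite{SHH}. The opposite ordering argued in \cite{CHLY} concerns the stronger demand that every such correlator has become basis independent. Furthermore, every Hamiltonian in \eqref{eq:model} has the same free-fermion spectrum. Even among strictly local systems, approximate $k$-invariance does not require random matrix level statistics.

Several questions remain. Our theorem concerns fixed $k$ and parallel forward queries, and its constant $b_0$ is very large. We have not treated adaptive queries or relative error. For $\sqrt n\log n\le t\le cn$, the best possible diamond-norm error lies between $n/t^2$ and $\sqrt n\log n/t$ up to constants, and we do not know which is closer. Most importantly, the expectation of \cite{CHLY} for generic chaotic chains is still open. Energy should then diffuse over a distance $\sqrt t$ in time $t$, and the argument of Section~\ref{sec:lower} suggests a design time of order at least $n$. If so, integrable chains would form designs faster than chaotic ones.

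\appendix

\section{Propagator estimates}
\label{app:bessel}

We prove Lemma~\ref{lem:bessel}. We use the classical facts $\sum_\nu J_\nu^2=1$, $J_{-\nu}=(-1)^\nu J_\nu$, $|J_0(t)|\le t^{-1/2}$, and $|J_\nu(y)|\le(e|y|/2\nu)^\nu$ for $\nu\ge1$. These give (ii).

For (i), put $y=2t\sin(q/2)$, so that $t(\sin p-\sin(p-q))=y\cos(p-q/2)$. In the Jacobi--Anger expansion, the average over $p$ keeps only the orders divisible by $N$. Since $|y|\le N/b$,
\[
|j(q)-J_0(y)|\le2\sum_{m\ge1}|J_{mN}(y)|\le2^{-N}\min(1,y^2).
\]
Now use $J_0(y)\ge-0.41$, $1-J_0(y)\ge c\min(1,y^2)$ and $|y|\ge2t|q|/\pi$.

For (iii), Landau \cite{Landau} proved $|J_\nu(t)|\le t^{-1/3}$ for $\nu\ge0$. Krasikov \cite{Krasikov} proved $|t^2-\nu^2+\frac14|^{1/4}|J_\nu(t)|\le\sqrt{2/\pi}$ for $\nu>\frac12$. Using the first bound when $||\nu|-t|\le1$ and the second otherwise, we find for all integers $\nu$
\[
J_\nu(t)^2\le\frac C{\sqrt{t\,(1+||\nu|-t|)}} .
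\]
Summing this bound or its square, and using (ii) for $|\nu|\ge2t$, gives (iii). \hfill$\square$

\section{The propagator at late times}
\label{app:late}

We prove Lemma~\ref{lem:late}. When $N$ is a power of two, $e^{i\pi/N}$ has minimal polynomial $x^N+1$. So the numbers $\cos(\pi m/N)$ with $0\le m<N/2$ are rationally independent. These are exactly the nonzero values of $|\sin p|$ for $p\in(\pi/N)\mathbb Z$. By Weyl's equidistribution theorem, it suffices to prove the three bounds, as strict inequalities, with probability $1-C/\sqrt N$ when the angles $t|\sin p|$ are replaced by independent uniform angles.

For $q\ne0$, at most two momenta satisfy $\sin p=\sin(p-q)$, so $|\E j(q)|\le2/N$. Each angle enters at most eight summands of $j(q)$. McDiarmid's inequality and a union bound give the first claim with failure probability $CNe^{-cN}$.

Up to a deterministic term of size at most $2/N$, the entry $O_\theta(\nu)$ is a sum of independent centered variables bounded by $4/N$. Hoeffding's inequality gives the second claim with failure probability $1/N$. It also gives $\E\sum_\nu O_\theta(\nu)^4\le C/N$.

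By Parseval's identity, the norm $(\sum_\nu O_\theta(\nu)^4)^{1/4}$ is a $2N^{-1/2}$-Lipschitz function of the angles. The Poincar\'e inequality on the torus bounds its variance by $4/N$. By Chebyshev's inequality, it exceeds its mean by $N^{-1/4}$ with probability at most $4/\sqrt N$. This proves the third claim. \hfill$\square$

\end{document}
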